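# Minimax rates for the Kolmogorov–Smirnov divergence between point processes with a common count distribution, and a faster rate for Poisson processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two point processes can be compared without a model by sorting their realizations by spike count and adding the Kolmogorov–Smirnov distances of the strata. Seth et al. proved that the empirical version of this divergence, with suprema over all thresholds, is consistent. We determine its accuracy. If both processes have count distribution $p$ and $N$ is the smaller sample size, the minimax risk is $\sum_n\min\{p_n,\sqrt{np_n/N}\}$ up to universal constants, for every $p$ and $N$. The same quantity is the minimax separation for testing equality. The empirical divergence and its permutation test attain these rates without any free parameter. For Poisson processes with non-atomic intensity and mean count $\lambda\ge1$, the error is $O(\sqrt{\lambda/N})$, whereas the worst case with the same counts is $\min\{1,\lambda^{3/4}/\sqrt N\}$. The Poisson bound is attained when the two processes coincide and $N\ge\lambda^2$. For smaller $N$ we determine the error in that case up to a factor $\log(e\lambda)$.

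## 1 Introduction

A change in the response of a neuron need not show in its firing rate. To detect arbitrary changes, Seth et al. [1] extended the Kolmogorov–Smirnov (K-S) distance to spike trains and proved that its empirical version is consistent. Consistency does not say how many trials an experiment needs, or whether another method would need fewer. The difficulty is that the trials are spread over infinitely many strata of unbounded dimension.

In a single dimension $n$, the empirical cumulative distribution function (CDF) of $N$ points has uniform error $O(\sqrt{n/N})$ [2, 3], and this is attained for independent uniform coordinates [4]. That does not settle the accuracy of a divergence, because comparing two laws can be easier than learning them. On a large alphabet, the $L_1$ distance can be estimated with logarithmically fewer samples than the empirical estimator needs [5], and uniformity can be tested with polynomially fewer [6]. For distances defined by a class of sets, the general lower bound for testing of Bun et al. [7] is quadratically smaller than their upper bound. Rates for empirical laws of point processes have been obtained in Wasserstein distance [8].

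In this paper we show that the extended K-S divergence admits no such saving, whatever the count distribution $p=(p_n)$. Over pairs of processes with count distribution $p$, estimation and testing both have minimax rate

$$\Psi_N(p)=\sum_{n\ge1}\min\Big\{p_n,\sqrt{np_n/N}\Big\}.\tag{1}$$

The upper bound follows from standard tools and resembles the bound for discrete laws in [9]. Our contribution is the matching lower bound. With a single stratum, it shows that testing at K-S distance $\varepsilon\le1/200$ in $\mathbb R^n$ needs order $n/\varepsilon^2$ samples, so the sample bound of Jacobs et al. [3] is optimal among all tests.

We then show that Poisson spike trains are polynomially easier than the worst case. For $n$ sorted independent spike times, the factor $\sqrt n$ in the error of the empirical CDF improves to $n^{1/4}$, and this exponent is exact. The events involved say that a path stays below a barrier. Kuelbs and Zinn [10] studied such events for compact families of barriers, and we borrow their use of an independent additive variable with a density. Here the barriers are unrestricted, which requires a bound on the near maxima of a random walk with arbitrary drift.

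Section 2 fixes the setting. Section 3 derives the minimax rate, and section 4 treats Poisson processes. Section 5 applies both results to hypothesis testing, and section 6 discusses what remains open.

## 2 Point processes and the K-S divergence

Let $\Omega_n$ be the set of spike trains $\omega_1\le\dots\le\omega_n$. A point process is a probability measure $P$ on the disjoint union of $\Omega_0,\Omega_1,\dots$, and its count distribution is $p_n=P(\Omega_n)$. Let $\mathcal P(p)$ be the set of processes with count distribution $p$.

We observe $N_P$ draws from $P$ and $N_Q$ draws from $Q$, all independent, with empirical measures $\hat P$ and $\hat Q$. Put $N=\min\{N_P,N_Q\}$, and let $q$ be the count distribution of $Q$. For a signed measure $\nu$, define

$$\|\nu\|_n=\sup_{t\in\mathbb R^n}\big|\nu\{\omega\in\Omega_n:\omega_i\le t_i\text{ for all }i\}\big|,\qquad \|\nu\|=\sum_{n\ge0}\|\nu\|_n.\tag{2}$$

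The divergence of [1] is $d_{KS}(P,Q)=\|P-Q\|$, and its estimator is $\hat d_{KS}=\|\hat P-\hat Q\|$. Hence

$$|\hat d_{KS}-d_{KS}|\le\|\hat P-P\|+\|\hat Q-Q\|.\tag{3}$$

We always take the full supremum, as does the consistency proof in [1]. Equation (4) of [1] identifies it with the maximum over observed trains, but the two differ for $n\ge2$ (see also [3]). For example, let $P$ be uniform on $\{(1,8),(2,7)\}$ and $Q$ uniform on $\{(3,6),(4,5)\}$. Then $d_{KS}=1$, while the restricted maximum tends to $1/2$.

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants. Let $x_1,\dots,x_M$ be independent with law $\mu$ and empirical law $\hat\mu$, and let $\sigma_a$ be independent uniform signs. For a class of functions $\mathcal G$, put

$$e(\mathcal G)=E\sup_{g\in\mathcal G}|(\hat\mu-\mu)g|,\qquad \mathcal R(\mathcal G)=E\sup_{g\in\mathcal G}\frac1M\sum_a\sigma_ag(x_a).$$

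We use the following standard facts [11, 12].

* **(F1)** For the indicators of lower orthants in $\mathbb R^n$, $e\le C\sqrt{n/M}$.
* **(F2)** If $|g|\le1$ and $\mu g^2\le v$ on $\mathcal G$, and $\log(1+|\mathcal G|)\le H$, then $e\le C(\sqrt{vH/M}+H/M)$.
* **(F3)** For a class of indicators, $\mathcal R\le2e+M^{-1/2}$. If the class contains a constant, $e\le4\mathcal R$. Also, $\mathcal R$ is subadditive under sums of classes and does not increase under composition with a 1-Lipschitz function.
* **(F4)** If changing the $a$-th of several independent variables changes $Z$ by at most $c_a$, then each of $\Pr(\pm(Z-EZ)\ge x)$ is at most $\exp(-2x^2/\sum c_a^2)$.

Let $M_n\sim\mathrm{Bin}(N_P,p_n)$ be the number of draws in $\Omega_n$. Let $g_n(M)$ be $M$ times the expected uniform error of the empirical CDF of $M$ draws from $P(\cdot\,|\,\Omega_n)$, with $g_n(0)=0$. For the conditional CDFs we have $\hat p_n\hat F-p_nF=\hat p_n(\hat F-F)+(\hat p_n-p_n)F$. Since $|\hat p_n-p_n|\le\|\hat P-P\|_n$, it follows that

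$$\frac{Eg_n(M_n)}{2N_P}\le E\|\hat P-P\|_n\le\frac{Eg_n(M_n)}{N_P}+\min\Big\{2p_n,\sqrt{p_n/N_P}\Big\}.\tag{4}$$

The stratum $n=0$ contributes at most the sum of the others, because $\hat P-P$ has total mass zero.

## 3 Minimax rate of the K-S divergence

**Theorem 1** (Error of the K-S divergence estimator). *For all $P$ and $Q$, we have $E\|\hat P-P\|\le C\Psi_{N_P}(p)$ and*

$$E|\hat d_{KS}-d_{KS}|\le C\big(\Psi_N(p)+\Psi_N(q)\big).$$

*The error exceeds this bound by more than $x>0$ with probability at most $e^{-Nx^2/4}$.*

*Proof.* By (F1), $g_n(M)\le C\min\{M,\sqrt{nM}\}$, and the right side is concave in $M$. Apply Jensen's inequality in (4), sum over $n$, and use (3). Changing one draw changes the right side of (3) by at most $2/N_P$ or $2/N_Q$, so (F4) gives the tail bound. $\square$

By dominated convergence, $\Psi_N(p)\to0$ for every $p$. To show that no method does better, we hide a random orthant in each stratum. We use the second moment method [13] with a planted parity of order four, as in planted satisfiability and spiked tensor models [14, 15]. Order four makes the information leaked by stratum $n$ as small as $n^{-2}$, so all strata can be perturbed at once.

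**Theorem 2** (Optimality for every count distribution). *For every $p$ there is $P_0\in\mathcal P(p)$ with the following property. For all sample sizes $N=N_P\le N_Q$, a test that rejects with probability $\alpha$ at $(P_0,P_0)$ rejects with probability at most $\alpha+1/4$ at some $(P,P_0)$ with*

$$P\in\mathcal P(p),\qquad d_{KS}(P,P_0)\ge\Psi_N(p)/200.$$

*Moreover, for all $p,N_P,N_Q$, with the infimum taken over all estimators,*

$$\inf_{\tilde d}\ \sup_{P,Q\in\mathcal P(p)}E|\tilde d-d_{KS}(P,Q)|\asymp\Psi_N(p).$$

*Proof.* Given a count $n\ge1$, divide $[0,1]$ into $2n$ equal slots. Spike $i$ will be uniform in slot $2i-1$ (*early*) or in slot $2i$ (*late*). For any set $V$ of indices, the event that all late spikes belong to $V$ is almost surely an orthant. We define $P_0$ and a function $h_\theta$ stratum by stratum.

For $n\ge8$, put $m_n=\lfloor n/8\rfloor$ and label $8m_n$ spikes by $(g,j,s)\in\{1,\dots,4\}\times\{1,\dots,m_n\}\times\{\pm1\}$. Choose $(j_g,s_g)$ uniformly and independently for each $g$. The four spikes $(g,j_g,s_g)$ are late and all others are early. For an array of signs $\theta_{g,j}$, set

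$$h_\theta=\prod_{g=1}^4s_g\theta_{g,j_g}.$$

The orthant given by $V=\{(g,j,\theta_{g,j})\}_{g,j}$ has conditional probability $1/16$, and $h_\theta=1$ on it.

For $1\le n\le7$, put $m_n=1$. The first spike is early ($s=1$) or late ($s=-1$) with equal probability, and the others are early. Set $h_\theta=\theta s$ for a single sign $\theta$. The orthant given by $V=\emptyset$ has conditional probability $1/2$, and $h_\theta=\theta$ on it.

Now let $\theta$ collect separate signs for all strata. Let $P_\theta$ have density $1+\epsilon_nh_\theta$ with respect to $P_0$ on $\Omega_n$, and density 1 on $\Omega_0$, where

$$\epsilon_n=\min\Big\{1,\sqrt{m_n/(10Np_n)}\Big\}.$$

Each $h_\theta$ has conditional mean zero, so $P_\theta\in\mathcal P(p)$. Since $m_n\ge n/15$,

$$d_{KS}(P_\theta,P_0)\ge\frac1{16}\sum_{n\ge1}p_n\epsilon_n\ge\frac{\Psi_N(p)}{16\sqrt{150}}\ge\frac{\Psi_N(p)}{200}.$$

Draw all signs uniformly and independently, and let $\theta'$ be an independent copy. Put $\rho_n=E_{P_0}[h_\theta h_{\theta'}\,|\,\Omega_n]$ and $a_n=Np_n\epsilon_n^2\le m_n/10$. The $\rho_n$ are independent, so the $\chi^2$ divergence of $E_\theta P_\theta^{\otimes N}$ from $P_0^{\otimes N}$ satisfies

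$$1+\chi^2=E\Big(1+\sum_{n\ge1}p_n\epsilon_n^2\rho_n\Big)^N\le\prod_{n\ge1}Ee^{a_n\rho_n}.$$

For $n\ge8$ we have $\rho_n=z_1z_2z_3z_4$, where the $z_g$ are independent averages of $m=m_n$ uniform signs. They satisfy $Ee^{xz_g}\le e^{x^2/(2m)}$. Integrating this against a Gaussian $x$ gives $Ee^{umz_g^2/2}\le(1-u)^{-1/2}\le1+u$ for $0\le u\le1/2$. Integrating out $z_1$ and then $z_2$, we obtain

$$Ee^{a_n\rho_n}\le Ee^{mz_2^2z_3^2z_4^2/200}\le1+\frac{Ez_3^2z_4^2}{100}=1+\frac1{100m_n^2}.$$

The same bound holds for $n\le7$, where the left side is $\cosh a_n$. Since $\sum m_n^{-2}=7+8\pi^2/6<21$, we get $\chi^2\le e^{0.21}-1<1/4$. The total variation distance is thus below $1/4$. The second sample has the same law under both hypotheses, so the claim on tests follows.

For estimation, assume $N=N_P$ by symmetry, and apply that claim to the test $\tilde d>\Psi_N(p)/400$. For some pair, the estimation error is at least $\Psi_N(p)/400$ with probability at least $3/8$. Theorem 1 gives the upper bound. $\square$

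Notice that $\sqrt N\,\Psi_N(p)$ increases to $\sum_n\sqrt{np_n}$. Hence the minimax risk is $O(N^{-1/2})$ if and only if this series converges. Also, for every integer $L\ge1$,

$$\sum_{n\ge N}p_n\le\Psi_N(p)\le L/\sqrt N+\sum_{n>L}p_n.$$

Thus estimation can be uniformly consistent over all processes whose count distributions lie in a given family if and only if that family is tight.

## 4 Rate for Poisson processes

Let $U_1\le\dots\le U_n$ be uniform order statistics. Let $r_n(M)$ be the expected uniform error of the empirical CDF of $M$ independent copies of the vector $U$. Up to a time change, this is the error in one stratum of a Poisson process.

### 4.1 Random walk representation

Put $\pi_\mu(j)=e^{-\mu}\mu^j/j!$. Stirling's formula gives $\pi_j(j)\asymp j^{-1/2}$ for $j\ge1$, and

$$\pi_\mu(j)\le(j+1)^{-1/2},\qquad \pi_\mu(j)\ge c_Kj^{-1/2}\quad\text{if }|\mu-j|\le K\sqrt j\text{ and }j\ge j_0(K).\tag{5}$$

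Let $S_i$ be the partial sums of independent standard exponentials. The density of $S_k$ at $s$ is $\pi_s(k-1)\le k^{-1/2}$. For $n'<n$, dividing the joint densities shows that the law of $(nU_i)_{i\le n'}$ has density

$$\Lambda=\frac{\pi_{n-S_{n'}}(n-n')}{\pi_n(n)}\,1\{S_{n'}<n\}\tag{6}$$

with respect to the law of $(S_i)_{i\le n'}$. In particular, $\Lambda\le C$ when $n'\le2n/3$.

Let $R_i$ be either $S_i-i$ or $i-S_i$, extended to $i\in\mathbb Z$ with i.i.d. increments. Put $D_{j,r}=\max_{|i-j|\le r}|R_i-R_j|$. We have $Ee^{xR_1}\le e^{x^2}$ for $|x|\le1/2$. Doob's inequality with $x=\pm1/(2\sqrt\ell)$ gives, for positive integers $h$ and $\ell$,

$$\Pr\big(D_{j,h\ell}\ge u\sqrt\ell\big)\le4e^{h/4-u/2}.\tag{7}$$

For a finite set $T\subset\mathbb Z$ and a barrier $b\in\mathbb R^T$, put $Y=R-b$. For $j\in T$, define

$$s_{j,r}=\max\big\{Y_i-Y_j-(R_{j\pm r}-R_j):\ i\in T,\ |i-j|\ge r\big\},$$

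where the sign is that of $i-j$, and $\max\emptyset=-\infty$. This variable is independent of the increments between $j-r$ and $j+r$.

**Lemma 1** (Near maxima under arbitrary drift). *There is a universal integer $\ell_0$ such that the following holds. If $\ell\ge\ell_0$ and $T$ lies in one residue class modulo $\ell$, then for every barrier $b$, integer $h\ge1$ and $u\ge0$,*

$$\sum_{j\in T}\Pr\big(s_{j,h\ell}\le u\sqrt\ell\big)\le C(h+u^2).$$

*Proof.* Choose an integer $a\ge1$ such that

$$\sum_{u=a}^\infty36\big(1+(u+1)^2\big)e^{1/4-(u-1)/2}\le\tfrac12.$$

By the central limit theorem, there are $\ell_0$ and $\kappa>0$ such that $\Pr(\pm R_\ell\le0)\ge1/3$ and $\Pr(\pm R_\ell<-a\sqrt\ell)\ge\kappa$ for all $\ell\ge\ell_0$.

Fix $K$. Let $\Gamma\le K$ be the supremum of

$$E\,\#\{j\in T:Y_j\ge\max\nolimits_TY-\sqrt\ell\}$$

over all $\ell\ge\ell_0$, all $T$ in one class modulo $\ell$ with $|T|\le K$, and all $b$.

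Put $h'=\lceil\max\{h,u^2\}\rceil\le h+u^2$, and split $T$ into $h'$ classes modulo $h'\ell$. Suppose that $s_{j,h\ell}\le u\sqrt\ell$ and that both $R_{j\pm h\ell}\le R_j$. Then $Y_j$ is within $\sqrt{h'\ell}$ of the maximum over its class. The second condition is independent of the first and has probability at least $1/9$. Therefore

$$\sum_{j\in T}\Pr\big(s_{j,h\ell}\le u\sqrt\ell\big)\le9(h+u^2)\Gamma.\tag{8}$$

It remains to bound $\Gamma$ independently of $K$. If $s_{j,\ell}\le a\sqrt\ell$ and both $R_{j\pm\ell}-R_j<-a\sqrt\ell$, then $j$ is the unique maximizer of $Y$ on $T$. Hence $\sum_j\Pr(s_{j,\ell}\le a\sqrt\ell)\le\kappa^{-2}$.

Any other $j$ with $Y_j\ge\max_TY-\sqrt\ell$ has $u\sqrt\ell<s_{j,\ell}\le(u+1)\sqrt\ell$ for some integer $u\ge a$. It also has $s_{j,\ell}\le\sqrt\ell+D_{j,\ell}$, so $D_{j,\ell}\ge(u-1)\sqrt\ell$. By independence, (7), (8) and the choice of $a$, the expected number of such $j$ is at most $\Gamma/2$. Thus $\Gamma\le\kappa^{-2}+\Gamma/2$, and $\Gamma\le2\kappa^{-2}$. $\square$

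### 4.2 Barrier events

Fix a finite integer interval $I$ and $\ell\ge\ell_0$. Call a vector in $\mathbb R^I$ *Lipschitz* if consecutive entries differ by at most $\ell^{-1/2}$. Define

$$\phi_b(x)=\max_{i\in I}(x_i-b_i),\qquad \check x_j=\min_{i\in I}\big(x_i+|i-j|/\sqrt\ell\big).$$

Thus $\check x$ is the greatest Lipschitz minorant of $x$, an object studied for Lévy processes in [16]. We have $\check b\le b$, and $x\le b+y$ implies $\check x\le\check b+y$ for any constant $y$. Hence

$$\phi_{\check b}(\check x)\le\phi_b(x)\le\phi_{\check b}(x).\tag{9}$$

The next lemma bounds the expected width of this enclosure independently of the length of $I$.

**Lemma 2** (Cost of the Lipschitz minorant). *For every Lipschitz $f$, $E[\phi_f(R)-\phi_f(\check R)]\le C\sqrt\ell$.*

*Proof.* Let $\Delta=\phi_f(R)-\phi_f(\check R)$, $Y=R-f$ and $T=I\cap(\min I+\ell\mathbb Z)$. Let $J$ maximize $Y$ on $I$, and take $j\in T$ with $0\le J-j<\ell$. Put

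$$W=\max_{i\in I}\big(|R_i-R_j|-|i-j|/\sqrt\ell\big).$$

Then $Y_J-Y_j\le W+2\sqrt\ell$ and $\check R_j\ge R_j-W$, so $\Delta\le2W+2\sqrt\ell$.

Let $i$ attain $W$, and let $h\ge1$ be the least integer with $|i-j|\le h\ell$. With $V_{j,h}=D_{j,h\ell}/\sqrt\ell$, we have

$$W\le(V_{j,h}-h+1)\sqrt\ell,\qquad s_{j,h\ell}\le Y_J-Y_j+D_{j,h\ell}\le(2V_{j,h}+2)\sqrt\ell.$$

Consequently,

$$\frac{\Delta}{\sqrt\ell}\le4+2\sum_{h\ge1}\sum_{j\in T}(V_{j,h}-h)_+\,1\big\{s_{j,h\ell}\le(2V_{j,h}+2)\sqrt\ell\big\}.$$

For fixed $j$ and $h$, the variable $V_{j,h}$ is independent of $s_{j,h\ell}$, and its law does not depend on $j$. Lemma 1 gives

$$\frac{E\Delta}{\sqrt\ell}\le4+C\sum_{h\ge1}E\big[(V_{0,h}-h)_+(h+V_{0,h}^2)\big].$$

By (7), $\Pr(V_{0,h}\ge h+u)\le4e^{-h/4-u/2}$, so the series is bounded by a universal constant. $\square$

Now let $I=\{k,\dots,k'\}$ with $1\le k\le k'<2k$. On nonnegative nondecreasing vectors $v\in\mathbb R^I$, let $\mathcal C$ be either the class of all sets $\{v\le t\}$ or the class of all sets $\{v\ge t\}$. A *bracket* is a pair of sets $A^-\subset A^+$. It covers the sets lying between them, and its size is the probability of $A^+\setminus A^-$. Put

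$$H(\delta)=\begin{cases}\delta^{-2},&k^{-1/2}\le\delta\le1,\\ k\log\big(e/(\delta\sqrt k)\big),&0<\delta<k^{-1/2}.\end{cases}$$

**Lemma 3** (Bracketing of barrier events). *Under the law of $(S_i)_{i\in I}$, the class $\mathcal C$ is covered by at most $e^{CH(\delta)}$ brackets of size at most $C\delta$.*

*Proof.* In the coordinates $x_i=\pm(v_i-i)$, the sets are $\{\phi_b(x)\le0\}$. The variable $R_k$ is independent of $(R_i-R_k)_{i\in I}$ and has density at most $k^{-1/2}$. So if two functions $\psi\le\psi'$ both increase by $y$ when $y$ is added to all coordinates, then

$$\Pr\big(\psi(R)\le0<\psi'(R)\big)\le k^{-1/2}E[\psi'(R)-\psi(R)].\tag{10}$$

Suppose first that $\delta^2k\ge\ell_0$, and take $\ell=\lceil\delta^2k\rceil$. Encode a Lipschitz vector $f$ with $f_k=0$ by the integers $\lfloor f_{k+h\ell}/\sqrt\ell\rfloor$, for $k+h\ell\in I$. Consecutive integers differ by at most one, so there are at most $3^{k/\ell}$ codes. Vectors with the same code differ by at most $3\sqrt\ell$. Fix one Lipschitz representative per code.

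Given $b$, put $y=\check b_k$ and let $f$ represent $\check b-y$. By (9),

$$\{\phi_f(x)\le y-3\sqrt\ell\}\subset\{\phi_b(x)\le0\}\subset\{\phi_f(\check x)\le y+3\sqrt\ell\}.$$

By (10) and Lemma 2, this bracket has size at most $C\sqrt{\ell/k}\le C\delta$. Both $\phi_f(R)$ and $\phi_f(\check R)$ have atomless laws. Move each threshold outward to a grid of at most $2+1/\delta$ quantiles of the corresponding law, including $\pm\infty$. This adds at most $2\delta$ to the size and leaves at most $3^{k/\ell}(2+1/\delta)^2\le e^{C/\delta^2}$ brackets.

Suppose next that $w=\delta\sqrt k<\sqrt{\ell_0}$. Put $B=4k+2\log(1/\delta)$, so that $\Pr(S_{k'}>B)\le2^{2k}e^{-B/2}\le\delta$. Since $v$ is nondecreasing, we may take $t$ nondecreasing. On $\{v_{k'}\le B\}$, we may also clip $t$ to $[-1,B+1]$.

Round $t$ down to $t^-\in(w\mathbb Z)^I$. By (10), the sets with thresholds $t^-$ and $t^-+w$ differ by probability at most $\delta$. Remove $\{v_{k'}>B\}$ from the smaller set and add it to the larger. This gives a covering bracket of size at most $2\delta$.

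Since $\log(1/\delta)\le k+1/w$, the entries of $t^-$ lie in a fixed set of $L\le Ck(1+1/w)^2$ values. The number of nondecreasing choices is at most $\binom{L+k}{k}\le(C(1+1/w)^2)^k\le e^{CH(\delta)}$. $\square$

### 4.3 Order statistics

**Theorem 3** (Empirical CDF of sorted spike times). *For all $n,M\ge1$,*

$$c\min\Big\{\frac1{M^{1/3}},\frac{n^{1/4}}{\sqrt M}\Big\}\le r_n(M)\le C\min\Big\{\frac{\log(en)}{M^{1/3}},\frac{n^{1/4}}{\sqrt M}\Big\}.$$

*In particular, $r_n(M)\asymp n^{1/4}/\sqrt M$ for $M\ge n^{3/2}$.*

*Proof of the upper bound.* For $n=1$, use (F1). Otherwise put $n'=\lceil n/2\rceil\le2n/3$, and split $\{1,\dots,n'\}$ into blocks starting at $k=1,2,4,\dots$. The reflected vector $(1-U_{n+1-i})_i$ has the same law as $U$. Each orthant is an intersection of two events per block: one of type $\{v\le t\}$ for $nU$, and one of type $\{v\ge t\}$ for $n$ times the reflected vector. By (6), Lemma 3 holds for these classes with a larger constant.

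We bound $e(\mathcal C)$ for one such class by chaining with brackets, as in [17]. Put $\delta_j=2^{-j}$. For $A\in\mathcal C$, let $A_j^-\subset A\subset A_j^+$ be its bracket at level $\delta_j$, with $A_0^-=\emptyset$. Then

$$1_A=\sum_{j=1}^J\big(1_{A_j^-}-1_{A_{j-1}^-}\big)+1_{A\setminus A_J^-}.$$

The $j$-th summand ranges over at most $e^{CH(\delta_j)}$ functions, each with second moment at most $C\delta_j$. With $B=A_J^+\setminus A_J^-$, the empirical error of the last term is at most $\mu(B)+|(\hat\mu-\mu)(B)|$. By (F2),

$$e(\mathcal C)\le C\delta_J+C\sum_{j=1}^J\Big(\sqrt{\delta_jH(\delta_j)/M}+H(\delta_j)/M\Big).\tag{11}$$

Choose $J\ge1$ with $\delta_J$ within a factor two of $\eta_k=\min\{M^{-1/3},k^{1/4}M^{-1/2}\}$. If $M\le k^{3/2}$, inserting $H(\delta)\le\delta^{-2}$ in (11) gives $e(\mathcal C)\le CM^{-1/3}$. If $M>k^{3/2}$, put $z=M^{1/2}k^{-3/4}>1$. Then

$$\sum_{j\ge1}\sqrt{\delta_jH(\delta_j)}\le Ck^{1/4},\qquad\sum_{j\le J}H(\delta_j)\le Ck\log^2(ez)\le Ckz=CM\eta_k.$$

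In both cases $e(\mathcal C)\le C\eta_k$, and so $\mathcal R(\mathcal C)\le C\eta_k$ by (F3).

The indicator of an intersection of $m$ events is $(\sum_i1_{A_i}-m+1)_+$, a 1-Lipschitz function of a sum. By (F3), $r_n(M)\le C\sum\eta_k$, the sum running over powers of two $k\le n$. This gives both upper bounds.

*Proof of the lower bound.* One orthant of probability $1/2$ gives $r_n(M)\ge cM^{-1/2}$. We may therefore assume that $n$ exceeds a universal constant. By (F3), it also suffices to bound $\mathcal R$ from below for the class of orthants. Put

$$m=\big\lfloor\min\{n/(4\ell_0),M^{2/3}\}\big\rfloor,\qquad\ell=\lfloor n/(4m)\rfloor\ge\ell_0,\qquad k=m\ell\in[n/8,n/4].$$

Consider the constraints $nU_{k+j\ell}\le k+j\ell$ for $1\le j\le m$. Let $B_j$ be the event that the $j$-th is the only one violated. We claim that $\Pr(B_j)\ge cm^{-3/2}$ for at least half of the indices $j$.

Take $R_i=S_i-i$, and put $\tau_\pm=\Pr(\pm R_{j\ell}\le0\text{ for }1\le j\le m)$. By Donsker's theorem, with probability at least $c$ the value $R_{2k}$ exceeds every $R_i$ with $i\in[0,k]\cup[3k,4k]$. On that event, $(R_{j\ell})_{0\le j\le4m}$ is maximized at some $m<j<3m$. Each such $j$ is a maximizer with probability at most $\tau_+\tau_-$. Hence $\tau_+\tau_-\ge c/m$.

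Put $X_j=R_{k+j\ell}-R_k$ for $1\le j\le m$. Let $G_j$ be the event that $X_j\ge X_i+\sqrt\ell$ for all $i\ne j$. Moving away from $k+j\ell$ in steps of length $\ell$, require on each side that the first step drops by at least $\sqrt\ell$ and that the next $m$ values are no higher. With $\kappa$ as in Lemma 1, this shows $\Pr(G_j)\ge\kappa^2\tau_+\tau_-\ge c_1/m$.

Take $K=2/\sqrt{c_1}$. Kolmogorov's inequality gives $\Pr(\max_i|X_i|>K\sqrt k)\le c_1/4$. Since the $G_j$ are disjoint, at least half of the events $G_j'=G_j\cap\{\max_i|X_i|\le K\sqrt k\}$ have probability at least $c_1/(2m)$.

The variable $R_k$ is independent of $X$. By (5), given $X$ in $G_j'$, the event $0<R_k+X_j\le\sqrt\ell$ has probability at least $c\sqrt{\ell/k}=cm^{-1/2}$. On this event $R_{k+j\ell}>0$, while $R_{k+i\ell}\le0$ for all other $i$. Also $|R_{2k}|\le(2K+1)\sqrt k$, so (5) gives $\Lambda\ge c$ in (6) with $n'=2k$. The claim follows.

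Put $Z_j=\sum_a\sigma_a1_{B_j}(x_a)$. Choose the orthant that imposes the $j$-th constraint exactly when $Z_j\le0$, and imposes nothing else. It contains $B_j$ if $Z_j>0$ and is disjoint from $B_j$ otherwise. The choice does not depend on the signs of points outside $\bigcup B_j$, so these points contribute zero in expectation. Thus $M\mathcal R\ge\sum_jE(Z_j)_+$.

For the indices in the claim, $\mu_j=M\Pr(B_j)\ge cMm^{-3/2}\ge c$. The variable $Z_j$ is symmetric, with $EZ_j^2=\mu_j$ and $EZ_j^4\le\mu_j+3\mu_j^2$. By Hölder's inequality,

$$2E(Z_j)_+\ge(EZ_j^2)^{3/2}(EZ_j^4)^{-1/2}\ge c\sqrt{\mu_j}.$$

Hence $\mathcal R\ge cm^{1/4}M^{-1/2}$, which is the required bound. $\square$

### 4.4 Poisson spike trains

**Theorem 4** (Error for a Poisson process). *Let $P$ be a Poisson process on the line whose intensity measure is non-atomic and has finite total mass $\lambda\ge1$. For a sample of size $N$,*

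$$c\min\Big\{1,\frac{\lambda^{1/6}}{N^{1/3}},\sqrt{\frac\lambda N}\Big\}\le E\|\hat P-P\|\le C\min\Big\{1,\frac{\lambda^{1/6}\log(e\lambda)}{N^{1/3}},\sqrt{\frac\lambda N}\Big\}.$$

*Proof.* Given the count $n$, the spikes are sorted independent draws from a continuous CDF. Applying that CDF to every spike shows that $g_n(M)=Mr_n(M)$. By Stirling's formula,

$$p_n\le C\lambda^{-1/2}e^{-c|n-\lambda|/\sqrt\lambda}\ \text{ for all }n,\qquad p_n\ge c\lambda^{-1/2}\ \text{ for }\lambda\le n\le\lambda+\sqrt\lambda.\tag{12}$$

For $n\ge1$, Theorem 3, (4) and Jensen's inequality give

$$E\|\hat P-P\|_n\le C\min\big\{p_n^{2/3}N^{-1/3}\log(en),\ n^{1/4}\sqrt{p_n/N}\big\}.$$

Summing with (12), and using $\|\hat P-P\|\le2$, proves the upper bound.

For the lower bound, put $\gamma_n(M)=\min\{M,M^{2/3},n^{1/4}M^{1/2}\}$, so that $g_n\ge c\gamma_n$. We have $E\gamma_n(M_n)\ge c\gamma_n(Np_n)$. Indeed, if $Np_n\le1$, then $\Pr(M_n\ge1)\ge Np_n/2$. Otherwise $\Pr(M_n\ge Np_n/2)\ge1/8$ by the Paley–Zygmund inequality. Now sum (4) over the at least $\sqrt\lambda/2$ integers in $[\lambda,\lambda+\sqrt\lambda]$ and use (12). $\square$

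By (3), two such processes with mean count $\lambda$ satisfy $E|\hat d_{KS}-d_{KS}|\le C\sqrt{\lambda/N}$. When $P=Q$, Jensen's inequality gives $E\hat d_{KS}\ge\max\{E\|\hat P-P\|,E\|\hat Q-Q\|\}$, so both bounds of Theorem 4 hold for $E\hat d_{KS}$. In particular, $E\hat d_{KS}\asymp\sqrt{\lambda/N}$ for $N\ge\lambda^2$. In contrast, (12) shows that the worst case with Poisson counts is $\Psi_N(p)\asymp\min\{1,\lambda^{3/4}/\sqrt N\}$.

## 5 Hypothesis testing

The permutation test recomputes $\hat d_{KS}$ for all splits of the pooled sample into groups of sizes $N_P$ and $N_Q$. It rejects when at most a fraction $\alpha$ of them reach the observed value. By exchangeability, its level is at most $\alpha$.

**Theorem 5** (Power of the K-S tests). *Let $0<\alpha,\beta<1$.*

*(i) For all $P$ and $Q$, the permutation test has power at least $1-\beta$ if*

$$d_{KS}(P,Q)>C\big(\Psi_N(p)+\Psi_N(q)\big)/(\alpha\beta).$$

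*(ii) Let $Q$ be a known Poisson process as in Theorem 4, with $C_0$ the upper constant there. Take $N$ draws from $P$, and put $x_\alpha=\sqrt{2\log(1/\alpha)/N}$. The test that rejects $P=Q$ when $\|\hat P-Q\|>C_0\sqrt{\lambda/N}+x_\alpha$ has level at most $\alpha$. It has power at least $1-\beta$ against every point process $P$ with*

$$d_{KS}(P,Q)>C_0\sqrt{\lambda/N}+x_\alpha+x_\beta.$$

*Proof.* (i) Let $\bar p$ be the pooled empirical count distribution, and let $\bar d$ be the average of the statistic over all splits. Hoeffding's comparison states that a convex function of a sum of vectors has no larger expectation under sampling without replacement than with replacement [11, Proposition A.1.9]. Apply it to the distance of each group from the pooled empirical measure. Theorem 1 then gives $\bar d\le C\Psi_N(\bar p)$. Each summand of (1) is increasing and concave in $p_n$, so $E\Psi_N(\bar p)\le\Psi_N(p)+\Psi_N(q)$.

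If the test accepts, then $\alpha\hat d_{KS}\le\bar d$, and so $d_{KS}\le|\hat d_{KS}-d_{KS}|+\bar d/\alpha$. The right side has expectation at most $C(\Psi_N(p)+\Psi_N(q))/\alpha$. Markov's inequality proves (i).

(ii) The statistic has mean at most $C_0\sqrt{\lambda/N}$ under the null. Under any $P$, its mean is at least $d_{KS}(P,Q)$ by Jensen's inequality. Changing one draw changes it by at most $2/N$, so (F4) bounds both errors. $\square$

For $\alpha=\beta=1/3$, part (i) and Theorem 2 show that the minimax separation over $\mathcal P(p)$ has order $\Psi_N(p)$. The permutation test attains it without knowing $p$. Part (ii) follows the principle, found in [7], that the complexity under the null suffices for identity testing.

## 6 Conclusion

We have strengthened the consistency theorem of [1] to a finite-sample rate that is minimax optimal, for estimation and for testing, at every common count distribution. For Poisson processes, the ordering of the spikes gives a polynomially better dependence on the mean count than the general bound.

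Several questions remain. For $N<\lambda^2$, the Poisson bounds can differ by a factor $\log(e\lambda)$. The lower bound in Theorem 4 concerns the empirical statistic, and a procedure designed for Poisson data may do better. Our results address sample size only, and computing the full supremum is expensive for long spike trains. Finally, we have not treated the Cramér–von-Mises divergence of [1].
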